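# Beyond Linear Predictors: Learning Deep Networks from a Few Attributes per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

We study supervised learning when only $k$ of the $d$ attributes of each training example can be read. Such budgets arise when every attribute requires its own measurement. For linear predictors, a fixed budget is known to impose a *precision limit*, an excess risk that no amount of data removes. We determine this limit for neural networks. Lipschitz continuity alone does not control it, and approximating one layer at a time requires a budget exponential in the depth. We show that depth and width nevertheless cost nothing for activations such as tanh, the sigmoid and the sine. Against all such networks of path norm $V$, and for every convex Lipschitz loss, a polynomial-time algorithm has excess risk $O(V/k+V\log d/\log n)$ from $n$ examples. We prove a matching lower bound for $k\le\sqrt d$. For ReLU networks with $L$ hidden layers, the precision limit has order $V/k$ up to a factor $O(\log\log k)^L$.

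## 1 Introduction

Training records are seldom complete. A biobank may offer thousands of assays, but each assay consumes part of a specimen, so only a few can be run per donor. A survey may contain hundreds of questions, of which each respondent answers a handful. In both cases one can recruit more individuals, but one cannot learn more about any single individual.

The *limited attribute observation* model describes this situation. The learner sees the label of each training example and at most $k$ attributes of its choice. Its predictor is then evaluated on complete examples.

The model goes back to Ben-David and Dichterman (1998). Cesa-Bianchi et al. (2011) and Hazan and Koren (2012) showed that a constant budget suffices for linear least squares. The closest earlier work is that of Bullins et al. (2016). They proved that linear prediction under the absolute or hinge loss has a positive precision limit, and they gave a general algorithm that bounds this limit from above. Their bounds do not match, and they concern linear predictors only. We know of no earlier result on the precision limit of predictors with hidden layers.

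Hidden layers create a new obstacle. With budget $k$, the learner can estimate the mean of any polynomial of degree $k$, so it is natural to replace each activation by a polynomial. However, degrees multiply under composition. For a ReLU network with $L$ hidden layers, this method reaches accuracy $\varepsilon$ at a degree of order $\varepsilon^{-L}$ (Goel et al., 2017). The degree is exponential in $L$ for analytic activations too. We therefore ask:

<p align="center"><i>How many attributes per example does it take to compete with a neural network,<br>and does this number grow with its depth?</i></p>

**Contributions.**

- **Lipschitzness does not control the precision limit (Proposition 1).** There are two functions, as insensitive to each attribute as a plain average, whose precision limit is constant even when $k=d/10$.

- **Order-optimal risk at every depth.** A network of path norm $V$ with Fourier-Lipschitz activations is within $\pi V/(s+1)$ of a polynomial of degree $s$, whatever its depth, width and input dimension (Proposition 2). Its output can also be simulated by coins whose biases are low-degree polynomials (Proposition 3). This yields a convex program with excess risk $O(V/k+V\log d/\log n)$ (Theorem 4). Both terms are necessary (Theorem 5).

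- **Near-optimal precision for ReLU networks.** The same algorithm competes with ReLU networks at the price of a factor $O(\log\log k)$ per layer (Theorem 6). The lower bound $\Omega(V/k)$ holds for ReLU and for each sigmoidal activation separately (Theorem 7).

**Notation.** We write $[d]=\{1,\dots,d\}$ and $t_+=\max\{t,0\}$. Degree means total degree, and $x^\alpha$ is the monomial with exponent vector $\alpha$. For a polynomial $p$, $\|p\|_1$ is the sum of the absolute values of its coefficients. For an operator $A$, $\|A\|$ is its operator norm. Constants $c,C,C_0,C_1$ are universal unless stated otherwise.

## 2 Problem Setting

Let $d\ge2$, and let $\mathcal X$ be a compact set with $[-1/d,1/d]^d\subseteq\mathcal X\subseteq[-1,1]^d$. Every $\ell_p$ unit ball qualifies. Examples $(X_1,Y_1),\dots,(X_n,Y_n)$ are drawn i.i.d. from an unknown distribution on $\mathcal X\times\mathcal Y$. The learner sees every label and reads at most $k\le d$ coordinates of each $X_t$, possibly adaptively. It outputs any function $\widehat g:\mathcal X\to[-1,1]$.

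**Assumption 1 (Convex Lipschitz loss).** The loss $\ell:[-1,1]\times\mathcal Y\to\mathbb R$ is known, bounded and measurable. It is convex and 1-Lipschitz in its first argument.

The risk of $g$ is $R(g)=\mathbb E\,\ell(g(X),Y)$. The *excess risk* against a class $\mathcal F$ is
$$\mathbb E\,R(\widehat g)-\inf_{f\in\mathcal F}R(f).$$
The *precision limit* is the limit, as $n\to\infty$, of the minimax excess risk over all distributions.

All our lower bounds use the *classification instance*, in which $\mathcal X=[-1,1]^d$, $\mathcal Y=\{\pm1\}$ and $\ell(t,y)=1-yt$. On $[-1,1]$, this loss equals both the absolute loss and the hinge loss.

### 2.1 Beyond Lipschitzness: Structure of Networks

A *network* is a finite directed acyclic graph of units, one of which is the output. Each unit $v$ computes a function on $\mathcal X$ and has a *path norm* $V(v)$.

- An input unit computes $w^\top x$ and has $V(v)=\sup_{x\in\mathcal X}|w^\top x|$.
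- Any other unit computes $\sigma(b+\sum_ja_jv_j)$ from earlier units $v_j$, where $\sigma$ is 1-Lipschitz. It has $V(v)=\sum_j|a_j|V(v_j)$.

The path norm of a network is that of its output. Biases are unrestricted, skip connections are allowed, and each unit may have its own activation.

On the cube, this is the $\ell_1$ path norm of Neyshabur et al. (2015). On the Euclidean ball, the path norm of a layered network is at most the product of the Frobenius norms of its weight matrices, as in Golowich et al. (2018).

On the cube, a network of path norm 1 satisfies $|f(x)-f(x')|\le\sum_i\pi_i|x_i-x_i'|$ for some probability vector $\pi$. One might hope to learn by sampling attributes from $\pi$. This property alone is not enough.

**Proposition 1 (Insufficiency of Lipschitzness).** *For all large $d$, there is $f:[-1,1]^d\to[0,1]$ with $|f(x)-f(x')|\le\frac1d\sum_i|x_i-x'_i|$ and the following property. For every $n$ and $k\le d/10$, every learner has excess risk at least $1/20$ against $\{f,-f\}$ on some distribution of the classification instance.*

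The proof is in Appendix B. We will need activations that remain Lipschitz when applied to operators, which the next condition guarantees.

**Assumption 2 (Fourier-Lipschitz activations).** Each activation satisfies $\sigma'(t)=\int e^{\mathrm i\omega t}\,d\nu(\omega)$ for a complex measure $\nu$ of total variation at most 1.

The identity, sine and cosine satisfy Assumption 2. By Bochner's theorem, so does every $\sigma$ whose derivative is continuous and positive definite with $\sigma'(0)\le1$. This covers tanh, arctan and the logistic sigmoid.

For $V\ge1$, let $\mathcal N(V)$ be the class of functions $\mathcal X\to[-1,1]$ computed by networks that satisfy Assumption 2 and have path norm at most $V$. Depth and width are unrestricted.

## 3 Learning Networks with Fourier-Lipschitz Activations

We first approximate a whole network by one polynomial. We then strengthen the approximation so that it survives a nonsmooth loss. These two results lead to a convex program that uses only low-order moments.

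### 3.1 Uniform approximation at a fixed degree

**Proposition 2 (Depth-free approximation).** *Let $f$ be a network of path norm $V$ satisfying Assumption 2. For every integer $s\ge0$, some polynomial $p$ of degree at most $s$ satisfies*
$$\sup_{x\in\mathcal X}|f(x)-p(x)|\le\frac{\pi V}{s+1}.$$

*Proof sketch.* By duality, the approximation error is the correlation of $f$ with a sign function $h$ that is orthogonal to low-degree polynomials in some space $L^2(\mu)$. We build a unitary operator that fixes constants, negates $h$, and nearly commutes with multiplication by linear functions. Assumption 2 carries this near-commutation through every unit without loss. Hence the operator nearly commutes with multiplication by $f$, which forces the correlation to be small. Appendix C has the full proof. ∎

### 3.2 Simulating the Network Output

Composing the polynomial of Proposition 2 with an approximation of the loss would again multiply degrees. We avoid this by approximating $f(x)$ with a random variable whose *law* is polynomial in $x$.

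**Proposition 3 (Low-degree simulation).** *Let $f\in\mathcal N(V)$ and $s\ge1$. There are a finite set $\mathcal T\subset[-1,1]$ and polynomials $(q_t)_{t\in\mathcal T}$ of degree at most $s$ such that, for each $x\in\mathcal X$, $(q_t(x))_t$ is a probability vector. A random variable $\widetilde f(x)$ with this law satisfies*
$$\mathbb E\,|\widetilde f(x)-f(x)|\le C_0V/s,$$
*where $C_0\ge1$ is universal.*

*Proof sketch.* The functions $\cos(2^jf)$ and $\sin(2^jf)$ are themselves networks. They therefore have constant-accuracy approximations of degree $O(2^jV)$. We toss coins with these means and recover $f(x)$ scale by scale, as in robust phase estimation. Errors at coarse scales are more harmful, but those scales are cheap to repeat. Appendix D has the full proof. ∎

In particular, suppose two distributions agree on the joint law of the label and any $k$ attributes. Taking $s=k$, they give $(\widetilde f(X),Y)$ the same law. The risks of $f$ under them then differ by at most $2C_0V/k$ for every 1-Lipschitz loss, convex or not.

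### 3.3 Moment-Based Sum-of-Squares Regression Algorithm

The algorithm first reduces $\ell$ to the absolute loss. Given a label $y$, it draws $B^\circ\in[-1,1]$ with
$$\mathbb P(B^\circ\le b\mid y)=\tfrac12\big(1+\ell'_+(b,y)\big),\qquad -1\le b<1,\tag{1}$$
where $\ell'_+$ is the right derivative. It rounds $B^\circ$ to the nearest point $B$ of the grid $\mathcal B=\{j/s:j\in\mathbb Z,\ |j|\le s\}$.

We would like to minimize $\mathbb E|g(X)-B|$ over polynomials $g$. Low-order moments do not determine this objective, so we split the residual into two nonnegative polynomials.

Let $\phi(x)$ list the monomials of degree at most $s$. The parameter $\theta$ consists of a vector $w$ and positive semidefinite matrices $(P_b,Q_b)_{b\in\mathcal B}$. We write $\|\theta\|$ for the Euclidean norm of all its entries. Put $g=w^\top\phi$, $u_b=\phi^\top P_b\phi$, $v_b=\phi^\top Q_b\phi$, and
$$\Phi_\theta(x,b)=u_b(x)+v_b(x)+\frac{\big(g(x)-b-u_b(x)+v_b(x)\big)^2}{2\varepsilon}.$$
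Then $J(\theta)=\mathbb E\,\Phi_\theta(X,B)$ is a convex quadratic in $\theta$. It is linear in the moments
$$m_{\alpha,b}=\mathbb E\big[X^\alpha\mathbf 1\{B=b\}\big],\qquad|\alpha|\le4s,\quad b\in\mathcal B.$$

---

**Algorithm 1: Moment-Based Sum-of-Squares Regression**

**Require:** sample size $n$, budget $k$, norm bound $V$.

1. Set $s=\big\lfloor\min\{k/4,\ \log n/(66\log(d+1))\}\big\rfloor$. If $s=0$, output $0$.
2. Set $K=(d+1)^s$, $\varepsilon=C_0V/s$ and $\rho=K^{-23}$.
3. For each $t\in[n]$, read a uniformly random set $I_t$ of $4s$ attributes, and draw $B_t$ from $Y_t$.
4. Form $\widehat J$ by replacing each moment in $J$ with
$$\widehat m_{\alpha,b}=\frac1n\sum_{t=1}^n\frac{X_t^\alpha\,\mathbf 1\{B_t=b,\ \operatorname{supp}\alpha\subseteq I_t\}}{\mathbb P(\operatorname{supp}\alpha\subseteq I_t)}.$$
5. If the quadratic $\widehat J(\theta)+\rho\|\theta\|^2$ is not convex, output $0$. Otherwise minimize it to accuracy $\varepsilon$, subject to $P_b,Q_b\succeq0$ and $\|\theta\|\le K^{11}$.
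6. Output the resulting $g$, clipped to $[-1,1]$.

---

**Theorem 4 (Risk bound of Algorithm 1).** *Suppose Assumption 1 holds. For all $n\ge2$, $1\le k\le d$ and $V\ge1$, Algorithm 1 runs in time polynomial in $n$ and $d$ and satisfies*
$$\mathbb E\,R(\widehat g)-\inf_{f\in\mathcal N(V)}R(f)\le CV\left(\frac1k+\frac{\log d}{\log n}\right).$$

*Proof sketch.* For every feasible $\theta$, $\Phi_\theta+\varepsilon/2$ dominates the absolute loss of $g$. Conversely, Proposition 3 approximates $(f-b)_+$ and $(b-f)_+$ by squares of polynomials. This gives a feasible point whose objective is within $O(\varepsilon)$ of the absolute loss of $f$. The ridge term absorbs the error in the moments. Appendix E has the full proof. ∎

Thus excess risk $\varepsilon$ is achievable with $O(V/\varepsilon)$ attributes per example and $d^{O(V/\varepsilon)}$ examples and time.

**Remark.** The algorithm chooses attributes nonadaptively. It needs no knowledge of the architecture or of the activations.

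The next result shows that adaptivity and unlimited computation cannot improve the rate. Its proof is in Appendix G.

**Theorem 5 (Minimax lower bound).** *Let $n\ge2$, $1\le k\le d/4$ and $V\ge1$. On some distribution of the classification instance, every learner has excess risk against $\mathcal N(V)$ at least*
$$c\min\left\{1,\ V\left(\frac1k+\frac{\log(d/k)}{\log n}\right)\right\}.$$

Predicting $0$ has excess risk at most 1. Hence, for $d\ge16$ and $k\le\sqrt d$, the minimax excess risk of the classification instance is
$$\Theta\left(\min\left\{1,\ \frac Vk+\frac{V\log d}{\log n}\right\}\right).$$

## 4 Extension to ReLU Networks

The ReLU $t\mapsto t_+$ violates Assumption 2, because its derivative is discontinuous. It is not Lipschitz on operators, but it fails only by a doubly logarithmic factor (Aleksandrov and Peller, 2011).

### 4.1 Weighted Path Norms

We now allow each unit either to satisfy Assumption 2 or to be a ReLU. Let
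$$\lambda_k=1+C_1\log\big(2+\log(k+1)\big),$$
where $C_1$ is the constant of Lemma 9. The *weighted path norm* is defined by the recursion of Section 2.1, with an extra factor $\lambda_k$ at each ReLU unit.

**Theorem 6 (Risk bound for ReLU networks).** *Theorem 4 remains true when $\mathcal N(V)$ is replaced by the class of $[-1,1]$-valued networks of weighted path norm at most $V$. In particular, consider those of path norm at most $V$ with at most $L$ ReLU units on each path. Algorithm 1, run with norm bound $\lambda_k^LV$, has excess risk against them at most*
$$C\lambda_k^LV\left(\frac1k+\frac{\log d}{\log n}\right).$$

*Proof sketch.* Only the induction in Proposition 2 changes. A ReLU unit either acts linearly on $\mathcal X$, or its input is bounded in terms of its path norm. In the second case, the inequality of Aleksandrov and Peller costs a factor of at most $\lambda_k$. Appendix F has the full proof. ∎

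**Remark.** Skip connections reduce the loss. A residual block $z\mapsto z+W'(Wz+b)_+$ multiplies the largest weighted path norm by at most $1+\lambda_kr$, where $r$ is the product of the largest row $\ell_1$ norms of $W$ and $W'$. If the values $r$ of all blocks sum to $O(1)$, the total factor is polylogarithmic in $k$, however many blocks there are.

Theorem 5 uses a cosine unit. Its first term is also unavoidable for each of the standard activations.

**Theorem 7 (Lower bound for a fixed activation).** *Let $\sigma$ be the ReLU, or a 1-Lipschitz function with distinct finite limits at $\pm\infty$. There is $c_\sigma>0$ such that the following holds for all $n$, $V\ge1$ and $d\ge Ck$. On some distribution of the classification instance, every learner has excess risk at least $c_\sigma\min\{1,V/k\}$ against $[-1,1]$-valued one-hidden-layer $\sigma$-networks of path norm at most $V$.*

Consequently, for $V\le k\le d/C$, the precision limit of tanh or sigmoid networks is $\Theta(V/k)$ at every depth. For ReLU networks with at most $L$ hidden layers, it lies between $cV/k$ and $C\lambda_k^LV/k$.

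## 5 Conclusion

We determined how many attributes per example are needed to compete with a neural network. Lipschitzness alone gives no useful guarantee (Proposition 1). For Fourier-Lipschitz activations, $\Theta(V/\varepsilon)$ attributes are necessary and sufficient at any depth and width, and a convex program attains the minimax rate (Theorems 4 and 5). For ReLU networks, the precision limit is the same up to a doubly logarithmic factor per layer (Theorems 6 and 7).

Two gaps remain. We do not know whether the factor $\lambda_k^L$ is necessary. Also, our lower bound on the sample-size term uses a periodic activation, so that term may be smaller for networks built only from tanh or ReLU units.

# Appendix

## A Related Work

**Limited attribute observation.** Early work treated Boolean concept classes (Ben-David and Dichterman, 1998; Birkendorf et al., 1998). Later algorithms for linear regression estimate gradients by importance sampling (Cesa-Bianchi et al., 2011; Hazan and Koren, 2012; Kukliansky and Shamir, 2014). The lower bounds of Bullins et al. (2016) concern learners that output a linear predictor. Ours use nonlinear comparators and hold for arbitrary output functions.

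**Learning networks through polynomials.** With complete examples, Zhang et al. (2016) and Goel et al. (2017) learn norm-bounded networks by kernel methods. Their running times have a fixed polynomial dependence on $d$, but they deteriorate rapidly with depth. Under Assumption 2, our bound $d^{O(V/\varepsilon)}$ is worse in $d$ and depends on depth only through $V$. Algorithm 1 is a sum-of-squares relaxation, in the sense of Lasserre (2001), of the $L_1$ polynomial regression of Kalai et al. (2008).

**Nested expectations.** A network with normalized weights is a repeatedly nested expectation. At fixed depth, multilevel methods estimate such quantities at cost close to $\varepsilon^{-2}$ (Syed and Wang, 2023). Quantum algorithms achieve $\widetilde O(1/\varepsilon)$ (Blanchet et al., 2025; Sun et al., 2026), and quantum query algorithms yield polynomials (Beals et al., 2001). The factors hidden in these bounds grow with depth.

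**Techniques.** Appendix C builds an operator from the degree filtration of a dual witness. This is close to the reduction of Belovs (2024) from dual polynomials to adversary bounds. That Assumption 2 implies operator Lipschitzness is classical; see Aleksandrov and Peller (2016). The repetition schedule in Appendix D comes from robust phase estimation (Higgins et al., 2009; Kimmel et al., 2015). Lemma 8 combines the duality between approximate degree and bounded indistinguishability (Bogdanov et al., 2016) with the use of a dual witness as a labeling, as in Dachman-Soled et al. (2015).

## B Proof of Proposition 1

Identify $\mathbb F_2^d$ with $\{\pm1\}^d$. The binary entropy of $1/10$ is below $0.47$. By the Gilbert–Varshamov bound, for large $d$ there is a linear code of dimension at least $d/2$ and minimum distance greater than $d/10$. Let $\mathcal C$ be its dual. Then $|\mathcal C|\le2^{d/2}$, and any $k\le d/10$ coordinates of a uniform element of $\mathcal C$ are jointly uniform.

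Define
$$f(x)=\min\Big\{1,\ \min_{z\in\mathcal C}\frac1d\sum_i|x_i-z_i|\Big\}.$$
This function has the required Lipschitz property and vanishes on $\mathcal C$. At most $2^{0.97d}$ points of $\{\pm1\}^d$ are within Hamming distance $d/10$ of $\mathcal C$. So, for large $d$, $f\ge1/5$ on at least half of $\{\pm1\}^d$.

Let $\psi$ be the uniform mass function on $\{\pm1\}^d$ minus that on $\mathcal C$, divided by the $\ell_1$ norm of this difference. That norm is at most 2, so $\sum_x\psi(x)f(x)\ge1/20$. Lemma 8 completes the proof. ∎

### B.1 Supporting Lemma

**Lemma 8.** *Let $\psi$ be a finitely supported function on $[-1,1]^d$ with $\sum_x|\psi(x)|=1$. Suppose $\sum_x\psi(x)h(x)=0$ for every $h$ that depends on at most $k$ coordinates. Let $f$ take values in $[-1,1]$. Then, for every $n$, every learner has excess risk at least $\sum_x\psi(x)f(x)$ against $\{f,-f\}$ on some distribution of the classification instance.*

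*Proof.* Under $P_\pm$, draw $X$ from $|\psi|$ and set $Y=\pm\operatorname{sign}\psi(X)$. Then $P_+(x,y)-P_-(x,y)=y\psi(x)$. Hence both laws give the same probability to every event $\{Y=y,\ X_I=x_I\}$ with $|I|\le k$.

Fix the learner's random seed. The probability of any transcript it can produce is a product, over examples, of probabilities of such events. So $\widehat g$ has the same law under $P_+$ and $P_-$.

Every $g$ satisfies $R_\pm(g)=1\mp\sum_x\psi(x)g(x)$. Thus the learner's two expected risks average to 1, while $R_+(f)=R_-(-f)=1-\sum_x\psi(x)f(x)$. ∎

## C Proof of Proposition 2

**Duality.** Let $E$ be the distance in $C(\mathcal X)$ from $f$ to the polynomials of degree at most $s$. This distance is attained, since the subspace is finite-dimensional. Assume $E>0$.

By the Hahn–Banach and Riesz theorems, there are a probability measure $\mu$ on $\mathcal X$ and a measurable $h:\mathcal X\to\{\pm1\}$ with
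$$\int hf\,d\mu=E,\qquad\int hp\,d\mu=0\quad\text{whenever }\deg p\le s.$$

**A unitary operator.** Let $H=L^2(\mu;\mathbb C)$. For $0\le j\le s$, let $H_j\subseteq H$ consist of the polynomials of degree at most $j$. Put $H_{-1}=\{0\}$ and $H_{s+1}=H$. Let $\Pi_j$ be the orthogonal projection onto $H_j\cap H_{j-1}^\perp$. Define
$$\beta=\frac{\pi}{s+1},\qquad U=\sum_{j=0}^{s+1}e^{\mathrm i\beta j}\,\Pi_j.$$
The operator $U$ is unitary. Since $1\in H_0$ and $h\perp H_s$, we have $U^*1=1$ and $U^*h=-h$.

For a real continuous function $g$, let $M_g$ be multiplication by $g$. This is a self-adjoint operator with $\|M_g\|\le\sup_{\mathcal X}|g|$. Set
$$D(g)=\|UM_gU^*-M_g\|.$$
Then $D$ is a seminorm that vanishes on constants. Both $1$ and $h$ are unit vectors, and
$$\langle h,(UM_fU^*-M_f)1\rangle=\langle U^*h,f\rangle-\langle h,f\rangle=-2E.$$
Hence $E\le D(f)/2$. It now suffices to prove, by induction over the units, that
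$$D(v)\le2\beta\,V(v).\tag{2}$$

**Input units.** Let $v$ be linear. Then $M_vH_j\subseteq H_{j+1}$ for $j\le s$, so $\Pi_iM_v\Pi_j=0$ when $i>j+1$. By self-adjointness, the same holds when $j>i+1$. Therefore
$$M_v=\sum_j\Pi_jM_v\Pi_j+G+G^*,\qquad G=\sum_{j=0}^s\Pi_{j+1}M_v\Pi_j.$$
The summands of $G$ act on orthogonal subspaces and have orthogonal ranges. So $\|G\|\le\|M_v\|\le V(v)$.

Conjugation by $U$ fixes the first sum and multiplies $G$ by $e^{\mathrm i\beta}$. Thus $D(v)\le2|e^{\mathrm i\beta}-1|\,\|G\|\le2\beta V(v)$.

**Other units.** Let $v=\sigma(a)$ with $a=b+\sum_ja_jv_j$. By induction and the seminorm property, $D(a)\le2\beta V(v)$.

Put $A=M_a$ and $A'=UAU^*$. The functional calculus gives $M_v=\sigma(A)$ and $UM_vU^*=\sigma(A')$. Duhamel's formula
$$e^{\mathrm i\omega A'}-e^{\mathrm i\omega A}=\mathrm i\omega\int_0^1e^{\mathrm i\omega\tau A'}(A'-A)\,e^{\mathrm i\omega(1-\tau)A}\,d\tau$$
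shows that $\|e^{\mathrm i\omega A'}-e^{\mathrm i\omega A}\|\le|\omega|\,\|A'-A\|$.

By Assumption 2,
$$\sigma(t)=\sigma(0)+\int\frac{e^{\mathrm i\omega t}-1}{\mathrm i\omega}\,d\nu(\omega),$$
where the integrand equals $t$ at $\omega=0$. The integrand is bounded by $|t|$, so the formula also applies to bounded self-adjoint operators. Since $\nu$ has total variation at most 1,
$$D(v)=\|\sigma(A')-\sigma(A)\|\le\|A'-A\|=D(a).$$
This proves (2), and hence $E\le\beta V$. ∎

## D Proof of Proposition 3

If $s<25600V$, take $\widetilde f=0$, whose error is at most $1\le25600V/s$. Otherwise, let $m\ge0$ be the largest integer with $25600\cdot2^mV\le s$.

**Coins.** For $0\le j\le m$, the functions $\cos(2^jf)$ and $\sin(2^jf)$ are networks of path norm at most $2^jV$. Proposition 2, at degree $\lfloor100\cdot2^jV\rfloor$, approximates each within $\pi/100<1/30$. Dividing the approximants by $31/30$ gives polynomials $p_j,p'_j$ that map $\mathcal X$ into $[-1,1]$ and have error at most $1/15$.

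Fix $x\in\mathcal X$ and put $r_j=32(m-j+1)$. At level $j$, toss $r_j$ coins with values $\pm1$ and mean $p_j(x)$, and another $r_j$ with mean $p'_j(x)$. All coins are independent. Let $Z_j$ be the complex number whose real and imaginary parts are the two averages.

Call level $j$ *good* if both averages are within $1/4$ of their means. Hoeffding's inequality gives
$$\mathbb P(\text{level }j\text{ is not good})\le4e^{-r_j/32}=4e^{-(m-j+1)}.$$
At a good level, $|Z_j-e^{\mathrm i2^jf(x)}|\le\sqrt2\,(1/4+1/15)<1/2$. So $\arg Z_j$ is within $\pi/6$ of $2^jf(x)$ modulo $2\pi$.

**Decoding.** Set $t_{-1}=0$. Let $t_j$ be the solution of $2^jt\equiv\arg Z_j\pmod{2\pi}$ closest to $t_{j-1}$, with $\arg0=0$ and ties broken downward. The solutions are spaced $2\pi2^{-j}$ apart, so $|t_j-t_{j-1}|\le\pi2^{-j}$ always. Let $\widetilde f(x)$ be $t_m$ clipped to $[-1,1]$.

If levels $0,\dots,j$ are good, then
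$$|t_j-f(x)|\le\tfrac\pi6\,2^{-j}.\tag{3}$$
For $j=-1$, this follows from $|f(x)|\le1\le\pi/3$. For the inductive step, some solution at level $j$ is within $\frac\pi62^{-j}$ of $f(x)$. It is then within $\frac\pi22^{-j}$ of $t_{j-1}$, so it is the one selected.

If $j$ is the first level that is not good, (3) gives
$$|t_m-f(x)|\le\tfrac\pi32^{-j}+\sum_{i\ge j}\pi2^{-i}\le8\cdot2^{-j}.$$
Clipping cannot increase the error. Therefore
$$\mathbb E|\widetilde f(x)-f(x)|\le\tfrac\pi62^{-m}+\sum_{j=0}^m32\cdot2^{-j}e^{-(m-j+1)}\le\Big(\frac\pi6+\frac{32}{e-2}\Big)2^{-m}\le46\cdot2^{-m}.$$
By the maximality of $m$, this is at most $C_0V/s$ with $C_0=46\cdot51200$.

**Degree.** The output is a fixed function of the coin outcomes. Each outcome has probability equal to a product of factors $(1\pm p_j(x))/2$ and $(1\pm p_j'(x))/2$. This product is a polynomial of degree at most
$$\sum_{j=0}^m2r_j\cdot100\cdot2^jV\le6400\cdot2^mV\sum_{i\ge0}(i+1)2^{-i}=25600\cdot2^mV\le s.$$
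Summing over the outcomes that produce the value $t$ gives $q_t$. ∎

## E Proof of Theorem 4

If $s=0$, then $1/k+\log d/\log n$ is bounded below by a constant, and the claim is trivial. Assume $s\ge1$ and fix $f\in\mathcal N(V)$.

We use $K\ge3^s\ge2s+1$ and $\varepsilon\ge1/s\ge2/K$ throughout. The vector $\phi$ has at most $K$ entries, and $|\mathcal B|\le K$.

**Reduction to the absolute loss.** By (1), the function $t\mapsto\mathbb E[|t-B^\circ|\mid y]$ has right derivative $\ell'_+(t,y)$ on $[-1,1)$. It therefore differs from $\ell(t,y)$ by a quantity that does not depend on $t$. Rounding moves $B^\circ$ by at most $1/(2s)$. So every $g:\mathcal X\to[-1,1]$ satisfies
$$R(g)-R(f)\le\mathbb E|g(X)-B|-\mathbb E|f(X)-B|+\varepsilon.\tag{4}$$

**Every feasible point bounds the loss.** Write $e=g-b-u_b+v_b$. Since $u_b,v_b\ge0$ and $|e|\le e^2/(2\varepsilon)+\varepsilon/2$,
$$|g(x)-b|\le\Phi_\theta(x,b)+\varepsilon/2.\tag{5}$$
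Clipping $g$ can only decrease the left side.

**A good feasible point.** Take $\widetilde f$ from Proposition 3 and define
$$g^\star(x)=\mathbb E\,\widetilde f(x),\qquad p_b^\pm(x)=\mathbb E\sqrt{\big(\pm(\widetilde f(x)-b)\big)_+}.$$
These are linear combinations of the $q_t$, so they are polynomials of degree at most $s$. They are bounded by 2 on $\mathcal X$, and $|g^\star-f|\le\varepsilon$ there.

Fix $x$, and put $a=(f(x)-b)_+$ and $\widetilde a=(\widetilde f(x)-b)_+$. Then $\mathbb E|\widetilde a-a|\le\varepsilon$, and
$$\operatorname{Var}\sqrt{\widetilde a}\le\mathbb E\big(\sqrt{\widetilde a}-\sqrt a\big)^2\le\mathbb E|\widetilde a-a|\le\varepsilon.$$
Since $p_b^+(x)^2=\mathbb E\,\widetilde a-\operatorname{Var}\sqrt{\widetilde a}$, we obtain $|(p^+_b)^2-(f-b)_+|\le2\varepsilon$. In the same way, $|(p^-_b)^2-(b-f)_+|\le2\varepsilon$.

Let $\theta^\star$ encode $g=g^\star$, $u_b=(p_b^+)^2$ and $v_b=(p_b^-)^2$, using rank-one matrices. Then $u_b+v_b\le|f-b|+4\varepsilon$ and $|e|\le5\varepsilon$ on $\mathcal X$. Hence
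$$J(\theta^\star)\le\mathbb E|f(X)-B|+17\varepsilon.\tag{6}$$

Next we bound $\|\theta^\star\|$. Let $p$ have degree at most $s$ and be bounded by 2 on $[-1/d,1/d]^d$. Expand $z\mapsto p(z/d)$ in products of Chebyshev polynomials. There are at most $K$ terms. By orthogonality, each coefficient has magnitude at most $2\cdot2^s$. By the three-term recurrence, each product has $\|\cdot\|_1$ norm at most $3^s$. Substituting $z=dx$ gives
$$\|p\|_1\le2K\,6^sd^s\le K^5.$$
It follows that
$$1+\|\theta^\star\|^2\le1+K^{10}+2K\cdot K^{20}\le K^{22},\tag{7}$$
so $\theta^\star$ is feasible.

**Estimation error.** We have $\mathbb P(\operatorname{supp}\alpha\subseteq I_t)\ge\binom d{4s}^{-1}\ge K^{-4}$. So each $\widehat m_{\alpha,b}$ is unbiased with variance at most $K^4/n$. There are at most $K^5$ moments. Thus $\Delta=\max_{\alpha,b}|\widehat m_{\alpha,b}-m_{\alpha,b}|$ satisfies $\mathbb E\Delta^2\le K^9/n$.

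Define the good event $\mathcal G=\{\Delta\le K^{-28}\}$. Since $n\ge K^{66}$, Markov's inequality gives $\mathbb P(\mathcal G^c)\le1/K$.

For every $\theta$, feasible or not, Cauchy–Schwarz gives $\|g\|_1+\|u_b\|_1+\|v_b\|_1\le2K\|\theta\|$. The norm $\|\cdot\|_1$ is submultiplicative, so
$$\|\Phi_\theta(\cdot,b)\|_1\le2K\|\theta\|+\frac{(1+2K\|\theta\|)^2}{2\varepsilon}\le K^4(1+\|\theta\|^2).$$
Summing over $b$, we find that on $\mathcal G$,
$$|\widehat J(\theta)-J(\theta)|\le K^5\Delta\,(1+\|\theta\|^2)\le\rho\,(1+\|\theta\|^2)\quad\text{for all }\theta.\tag{8}$$
Letting $\|\theta\|\to\infty$ along rays shows that the quadratic part of $\widehat J-J$ is at least $-\rho\|\theta\|^2$. As $J$ is convex, the test in Step 5 succeeds on $\mathcal G$.

**Combining the bounds.** Let $\widehat\theta$ be the computed point. On $\mathcal G$, (7) and (8) give
$$\begin{aligned}J(\widehat\theta)&\le\widehat J(\widehat\theta)+\rho\|\widehat\theta\|^2+\rho\\&\le\widehat J(\theta^\star)+\rho\|\theta^\star\|^2+\rho+\varepsilon\\&\le J(\theta^\star)+2\rho K^{22}+\varepsilon\le J(\theta^\star)+2\varepsilon.\end{aligned}$$
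With (4), (5) and (6), this yields $R(\widehat g)-R(f)\le21\varepsilon$ on $\mathcal G$.

On $\mathcal G^c$ the difference is at most 2, which contributes at most $2/K\le\varepsilon$ in expectation. Therefore
$$\mathbb E\,R(\widehat g)-R(f)\le22C_0V/s.$$
The choice of $s$ gives the stated rate.

Finally, Step 5 minimizes a convex quadratic in $K^{O(1)}$ variables over a ball intersected with semidefinite cones. The ellipsoid method does this in time $K^{O(1)}$, and $K\le n$. Counting each evaluation of $\ell'_+$ as one operation, the other steps also take polynomial time. ∎

## F Proof of Theorem 6

We use the following published inequality.

**Lemma 9 (Aleksandrov and Peller, 2011).** *There is a universal constant $C_1$ such that all distinct bounded self-adjoint operators $A,A'$ on a Hilbert space satisfy*
$$\big\||A|-|A'|\big\|\le C_1\|A-A'\|\,\log\left(2+\log\frac{\|A\|+\|A'\|}{\|A-A'\|}\right).$$

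Let $V_\lambda$ denote the weighted path norm. We claim that Proposition 2 holds with $V_\lambda$ in place of $V$ for every degree $s\le k$. In the notation of Appendix C, it suffices to prove $D(v)\le2\beta V_\lambda(v)$ by induction. Only ReLU units need a new argument.

Let $v=a_+$ with $a=b+\sum_ja_jv_j$. Put $W=\sum_j|a_j|V_\lambda(v_j)$, so that $V_\lambda(v)=\lambda_kW$. By induction, $\eta:=D(a)\le2\beta W$.

If $a$ does not take both signs on $\mathcal X$, then $v=a$ or $v=0$, and the claim follows. It also follows if $\eta=0$, since then $U$ commutes with $M_a$ and hence with $M_v$.

Suppose neither case holds. All activations are 1-Lipschitz and $\lambda_k\ge1$, so a direct induction gives $\max_{\mathcal X}a-\min_{\mathcal X}a\le2W$. As $a$ takes both signs, $\|M_a\|\le2W$. In particular, $\eta\le4W$.

Apply Lemma 9 to $M_a$ and $UM_aU^*$, and use $t_+=(t+|t|)/2$. This gives
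$$D(v)\le\eta\,\big[1+C_1\log\big(2+\log(4W/\eta)\big)\big].$$
The right side increases with $\eta$ on $(0,4W]$, because $\log(2+z)>1/(2+z)$ for $z\ge0$. We may therefore replace $\eta$ by $\eta_0=\min\{2\beta,4\}W$. Since $4W/\eta_0\le s+1\le k+1$, we obtain
$$D(v)\le2\beta W\lambda_k=2\beta V_\lambda(v).$$
This proves the claim.

Appendices D and E use the network structure only through Proposition 2, and only at degrees at most $k$. They therefore apply unchanged to the weighted class. If every path has at most $L$ ReLU units, expanding the recursion over paths gives $V_\lambda\le\lambda_k^LV$. ∎

## G Proofs of the Lower Bounds

### G.1 Proof of Theorem 5

Fix an integer $1\le m\le k+1$ and let $\gamma=\min\{1,2V/(\pi m)\}$. For $S\subseteq[d]$ with $|S|=m$, define
$$\chi_S(x)=\cos\Big(\frac\pi2\sum_{i\in S}(x_i-1)\Big).$$
This network has path norm $\pi m/2$, so $\pm\gamma\chi_S\in\mathcal N(V)$. On $\{\pm1\}^d$, it equals $\prod_{i\in S}x_i$.

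For $\zeta\in\{\pm1\}$, let $P_{S,\zeta}$ draw $X$ uniformly from $\{\pm1\}^d$ and set $Y=\zeta\chi_S(X)$. Under this law, the excess risk of a function $g$ is at least
$$\gamma-\zeta\langle g,\chi_S\rangle,\qquad\text{where }\langle g,\chi_S\rangle=\mathbb E[g(X)\chi_S(X)]\in[-1,1].$$
Let $P_0$ draw $X$ and $Y$ uniformly and independently.

Let $\mathcal H_S$ be the event that the learner reads every attribute of $S$ in some single example. If $I\not\supseteq S$, then $(X_I,Y)$ is uniform under $P_{S,\zeta}$. So, for each random seed, every transcript outside $\mathcal H_S$ has the same probability under $P_{S,+1}$, $P_{S,-1}$ and $P_0$. In particular, $\mathcal H_S$ has the same probability under all three laws.

When we average over $\zeta$, the transcripts outside $\mathcal H_S$ cancel. Hence
$$\frac12\sum_\zeta\mathbb E_{S,\zeta}\big[\zeta\langle\widehat g,\chi_S\rangle\big]\le P_0(\mathcal H_S).$$
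A transcript belongs to $\mathcal H_S$ for at most $n\binom km$ sets $S$. Averaging over $S$ shows that some $P_{S,\zeta}$ forces excess risk at least
$$\gamma-n\binom km\Big/\binom dm.\tag{9}$$

For $m=k+1$, the second term vanishes, and (9) is at least $c\min\{1,V/k\}$.

Now let $a=\log(d/k)\ge\log4$ and $m_0=\lceil2\log(\pi n)/a\rceil$. If $m_0\le k$, take $m=m_0$. The second term of (9) is then at most
$$ne^{-am}\le\frac{2^{-m}}{\pi}\le\frac1{\pi m}\le\frac\gamma2.$$
So (9) is at least $c\min\{1,V/m_0\}$. If $m_0>k$, the choice $m=k+1$ already gives this bound.

Since $m_0\le1+6(\log n)/a$ and $V\ge1$, we obtain the lower bound $c\min\{1,Va/\log n\}$. Taking the larger of the two lower bounds proves the theorem. ∎

### G.2 Proof of Theorem 7

For odd $m$, let $\mathrm{MAJ}(x)=\operatorname{sign}(\sum_{i\le m}x_i)$ on $\{\pm1\}^m$. Paturi (1992) proved that, for a universal $c_0>0$, every polynomial within uniform distance $2/3$ of $\mathrm{MAJ}$ has degree at least $c_0m$.

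Let $m$ be the smallest odd integer above $k/c_0$. Then $m\le Ck\le d$ for a suitable $C$. By linear programming duality, there is a function $\psi$ on $\{\pm1\}^m$ with
$$\sum_x|\psi(x)|=1,\qquad\sum_x\psi(x)\,\mathrm{MAJ}(x)\ge\tfrac23,$$
that annihilates all polynomials of degree at most $k$. On $\{\pm1\}^m$, these include all functions of at most $k$ coordinates. We embed $\psi$ in $[-1,1]^d$ by setting the remaining coordinates to zero.

For the ReLU, let $\tau(z)=(z+1)_+-(z-1)_+-1$. Otherwise, let $\tau(z)=a\,\sigma(Mz)+b$, where $a$ and $b$ send the two limits of $\sigma$ to $\pm1$ and $M$ is sufficiently large. In both cases,
$$|\tau(z)-\operatorname{sign}z|\le\tfrac13\quad\text{for }|z|\ge1.$$
There is a constant $A_\sigma$ such that $|\tau|\le A_\sigma$ and the network $\tau(\sum_{i\le m}x_i)$ has path norm at most $A_\sigma m$.

Set $\gamma=\min\{1,V/m\}/A_\sigma$ and $f(x)=\gamma\,\tau(\sum_{i\le m}x_i)$. Both $f$ and $-f$ belong to the comparator class, and
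$$\sum_x\psi(x)f(x)\ge\gamma\Big(\frac23-\frac13\Big)=\frac\gamma3.$$
Lemma 8 and $m\le Ck$ complete the proof. ∎
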